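\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,enumitem,hyperref,cleveref}
\hypersetup{hidelinks}

\def\x{{\mathbf x}}
\def\X{{\mathbf X}}
\def\W{{\mathbf W}}
\def\w{{\mathbf w}}
\def\b{{\mathbf b}}
\def\ba{{\mathbf a}}
\def\bv{{\mathbf v}}
\def\bu{{\mathbf u}}
\def\br{{\mathbf r}}
\def\g{{\mathbf g}}
\def\e{{\mathbf e}}
\def\A{{\mathbf A}}
\def\D{{\mathbf D}}
\def\bH{{\mathbf H}}
\def\I{{\mathbf I}}
\def\J{{\mathbf J}}
\def\bP{{\mathbf P}}
\def\bR{{\mathbf R}}
\def\zero{{\mathbf 0}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cT{{\mathcal T}}
\def\btheta{{\boldsymbol\theta}}
\def\bbeta{{\boldsymbol\beta}}
\def\bxi{{\boldsymbol\xi}}
\def\bzeta{{\boldsymbol\zeta}}
\def\bgamma{{\boldsymbol\gamma}}
\def\bSigma{{\boldsymbol\Sigma}}
\def\eps{\varepsilon}
\DeclareMathOperator{\av}{av}

\newtheorem{theorem}{Theorem}
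\newtheorem{proposition}[theorem]{Proposition}

\title{Bias-Only Training Reproduces Full Training\\ in Deep Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with frozen random weights can approximate any continuous function through its biases, but a wide shallow network trained in this way behaves as a kernel method. We show that in deeper networks, training the biases is as powerful as training all the weights. Given a fully connected network of fixed depth, we replace each weight matrix by a centered hidden layer of polynomial width, with frozen Gaussian weights and i.i.d.\ Gaussian biases. We prove that stochastic gradient descent (SGD) on the biases of the new network follows SGD on all parameters of the original one, from Gaussian initialization and on the same data, up to an inverse-polynomial error in each gradient. With a small amount of gradient noise, the two trajectories can be coupled to coincide with high probability, without any stability assumption. For ReLU, gradients are evaluated at randomly perturbed biases, which turns the Hamming geometry of activation codes into the Euclidean geometry of inputs. Smooth activations need no perturbation. In particular, bias-only training from a random start can learn features, and it solves problems that no one-hidden-layer network with random weights and polynomial width can represent.
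\end{abstract}

\section{Introduction}
\label{sec:intro}

How much of learning requires changing weights? Networks with frozen random weights approximate any continuous function once their biases are chosen suitably~\cite{williams}, and tuning the biases of a pretrained model can rival tuning all of it~\cite{bitfit}. Neither fact says what gradient descent on the biases can learn from a random start. Chaudhari and Moura~\cite{cm} took up this question for one hidden ReLU layer. They observed that the bias gradient sees an input only through its \emph{activation code}, the pattern of neurons that it switches on. Wide networks then perform regression with a kernel set by Hamming distances between codes. They left deeper networks open. Kernel methods fail on tasks that trained weights solve easily~\cite{ys,gmmm}, so it matters whether this behavior is forced by freezing the weights.

We show that it is not. A frozen random hidden layer, placed between two narrow layers, can act as a trainable matrix. It starts as a Gaussian matrix, it propagates signals forward and backward as that matrix would, and a gradient step on its biases is a gradient step on the matrix. Stacking such layers gives a frozen random network whose bias-only training reproduces the full training of an ordinary network. All of its weights and initial biases are independent Gaussians, so nothing about the task or the algorithm is stored in the initialization.

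\textbf{Contributions.} We show that evaluating gradients at randomly perturbed, or \emph{jittered}, biases turns the kernel on activation codes into the kernel of a linear layer (Proposition~\ref{prop:geometry}). At polynomial width, a frozen layer acts as a trainable matrix under any adaptive sequence of inputs and error signals (Proposition~\ref{prop:block}). Our main result is that bias-only SGD reproduces full SGD at any fixed depth, with the same samples and the same number of steps (Theorem~\ref{thm:main}). It covers ReLU and smooth activations, smooth losses, and feature-learning parameterizations. For smooth activations in a small-gain limit, a polylogarithmic number of biases per weight suffices, and one per weight is necessary (Proposition~\ref{prop:width}). Finally, we show that a single hidden layer cannot do the same (Proposition~\ref{prop:separation}).

\textbf{Related work.} Training only biases or normalization parameters has been studied empirically~\cite{bitfit,frankle} and through its expressive power~\cite{williams,giannou,burkholz}, while its dynamics have been analyzed in the kernel regime~\cite{cm,zhu}. The closest architecture to ours is that of Giannou et al.~\cite{giannou}. They also replace each matrix by a wide random layer and expand it in random rank-one matrices, but they tune multiplicative gains and find them by solving a linear system. Training linear coefficients on random directions is the basis of~\cite{li,vera}, and narrow layers are known to allow feature learning in otherwise infinitely wide networks~\cite{littwin}. Networks can simulate learning algorithms when their weights or initialization are designed for the purpose~\cite{cotter,as,akmss}, whereas ours are random. We borrow the jitter from randomized smoothing~\cite{duchi} and the centering of activations from~\cite{schraudolph,bn}. We know of no earlier result that derives the dynamics of weight training from bias training in a randomly initialized network.

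\section{Preliminaries}
\label{sec:prelim}

The activation $\sigma$ is either the ReLU, with $\sigma'(u)=\mathbbm 1[u>0]$, or \emph{smooth}, meaning that it is not affine and its first three derivatives are continuous and bounded. Tanh, softplus and GELU are smooth. We write $\|\cdot\|$ for the Euclidean norm of the entries of a vector, matrix or tensor, and $C$ for constants that depend only on $\sigma$ and may change from line to line. Gradients are computed by backpropagation.

\subsection{Full Training}

The \emph{reference network} has widths $d_0,\ldots,d_L$ and parameters $\btheta=(\W^\ell,\bbeta^\ell)_{\ell\le L}$. On a batch $\X=\X^0\in\R^{d_0\times n}$, it computes
\begin{equation}
\bH^\ell=\nu_\ell(\W^\ell\X^{\ell-1})+\bbeta^\ell\mathbf 1^\top,
\qquad \X^\ell=\sigma(\bH^\ell),
\label{eq:reference}
\end{equation}
and its output $f(\X;\btheta)$ is either $\bH^L$ or $\X^L$. Each $\nu_\ell$ is a fixed Lipschitz map with Lipschitz derivative and $\nu_\ell(\zero)=\zero$. It may be multiplication by a scalar, or batch normalization~\cite{bn} with a positive stabilizing constant. The weights start i.i.d.\ $\cN(0,1)$ and the biases i.i.d.\ $\cN(0,s_b^2)$, with $s_b\ge0$.

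Step $t$ uses the loss $\cL_t(\btheta)=c_t(f(\X_t;\btheta))$, where $c_t$ encodes the labels and has Lipschitz gradient. The sequence $(\X_t,c_t)$ is arbitrary and fixed in advance, so random data are handled by conditioning. The network is trained by
\begin{equation}
\btheta_{t+1}=\btheta_t-\eta_t\big(\nabla\cL_t(\btheta_t+s\bzeta_t)+\tau\g_t\big).
\label{eq:sgd}
\end{equation}
Here $\eta_t$ assigns one nonnegative learning rate to each matrix and each bias vector. The vectors $\g_t$ and $\bzeta_t$ are fresh standard Gaussians, except that $\bzeta_t$ is zero on the weight coordinates. Plain SGD is the case $s=\tau=0$. We need a small $s>0$ only for ReLU, to keep preactivations away from the kink. Layerwise scalars and learning rates cover both the kernel and the feature-learning parameterizations~\cite{jacot,yanghu}.

\subsection{Frozen Networks and Bias-Only Training}

A \emph{block} from $\R^p$ to $\R^q$ is a hidden layer with $m$ units and gain $\eps\in(0,1]$, from which the response to the zero input is subtracted:
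\begin{equation}
G(\x;\b)=\frac1{\eps\sqrt{\kappa m}}\sum_{j=1}^m\ba_j\big[\sigma(\eps\bv_j^\top\x+b_j)-\sigma(b_j)\big].
\label{eq:block}
\end{equation}
The weights $\ba_j\sim\cN(\zero,\I_q)$ and $\bv_j\sim\cN(\zero,\I_p)$ are frozen, and the initial biases are $b_{0,j}\sim\cN(0,S^2)$, all independent. For ReLU we take $S=\eps^{-1/3}$ and a jitter $\xi\sim\cN(0,1)$. For smooth activations we take $S=1$ and $\xi=0$. Set
\[
\psi(u)=\E\,\sigma'(u+\xi),\quad V(u)=\operatorname{Var}\sigma'(u+\xi),\quad
\kappa=\E\,\psi(b_{0,j})^2,\quad \lambda=\E\,\psi'(b_{0,j})^2.
\]
In both cases $\sigma'$, $\psi'$ and $\psi''$ are bounded, $V$ is Lipschitz, and
\begin{gather}
\E\sup_{|h'|\le h}|\sigma'(u+h'+\xi)-\sigma'(u+\xi)|\le Ch
\quad\text{for all }u\in\R,\ h\ge0,\label{eq:flip}\\
C^{-1}\le\kappa\le C,\qquad \lambda^{-1}\le C\eps^{-1/3},\qquad \E\,V(b_{0,j})\le C\eps^{1/3}.\label{eq:scales}
\end{gather}
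For smooth $\sigma$ this is immediate, since $V=0$. For ReLU, $\psi$ is the normal distribution function, $V=\psi(1-\psi)$ is integrable, and $\lambda=1/(2\pi\sqrt{1+2S^2})$. The left side of \eqref{eq:flip} is then $\Pr(|u+\xi|\le h)$.

The \emph{host network} is obtained from \eqref{eq:reference} by replacing each product $\W^\ell\X^{\ell-1}$ with an independent block $G^\ell$, applied to each column. Its only trainable parameters are the biases $\b^\ell$ and $\bbeta^\ell$. Step $t$ subtracts from them the gradient of the host's loss, evaluated at $(\b_t+\bxi_t,\bbeta_t+s\bzeta_t)$, times the learning rates. Here $\bxi_t$ consists of fresh copies of $\xi$ and is shared by the whole batch. The rate of $\bbeta^\ell$ is as in \eqref{eq:sgd}, and the rate of $\b^\ell$ is $\kappa/\lambda$ times that of $\W^\ell$. The noise in \eqref{eq:sgd} is the gradient of a loss term $\tau\langle\g_t,\btheta\rangle$. The host receives the same term, with $\W^\ell=\W^\ell\I$ replaced by $G^\ell(\I)$. We write $\hat f_t$ for the host's output function at the jittered biases of step $t$.

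The subtracted term in \eqref{eq:block} does not depend on $\x$. If $\nu_\ell$ is a scalar, the term can be absorbed into $\bbeta^\ell$, so the host is always an ordinary network with frozen Gaussian weights. The subtraction only changes the coordinates in which its biases are trained. If $\nu_\ell$ is batch normalization, the term cancels. With a smooth activation and $s=\tau=0$, the host is then a normalized network trained by plain SGD on its biases.

Writing $h_j=\eps\bv_j^\top\x$ and $\chi_j(\x)=\sigma'(b_j+h_j)-\sigma'(b_j)$, the derivatives of a block are
\begin{equation}
\J(\x;\b)=\frac{\partial G}{\partial\x}=\frac1{\sqrt{\kappa m}}\sum_j\sigma'(b_j+h_j)\,\ba_j\bv_j^\top,
\qquad
\frac{\partial G}{\partial b_j}=\frac{\chi_j(\x)\,\ba_j}{\eps\sqrt{\kappa m}}.
\label{eq:derivatives}
\end{equation}
For ReLU, the vector $(\chi_j(\x))_j$ is the difference between the activation codes of $\x$ and $\zero$.

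\subsection{Two Standard Inequalities}

Let $(\varphi_j,\bv_j)$ be independent pairs, where the random function $\varphi_j$ vanishes at $0$ and is $\Lambda_j$-Lipschitz on $[-K\|\bv_j\|,K\|\bv_j\|]$. Symmetrization and the contraction principle~\cite[Lemma~6.3 and Theorem~4.12]{lt} give
\begin{equation}
\E\sup_{\|\x\|\le K}\Big|\sum_j\big(\varphi_j(\bv_j^\top\x)-\E\varphi_j(\bv_j^\top\x)\big)\Big|
\le4K\Big(\sum_j\E\,\Lambda_j^2\|\bv_j\|^2\Big)^{1/2}.
\label{eq:contraction}
\end{equation}
The total variation distance between Gaussians satisfies
\begin{equation}
d_{\rm TV}\big(\cN(\boldsymbol\mu,\bSigma),\cN(\zero,\I)\big)\le2\big(\|\boldsymbol\mu\|+\|\bSigma-\I\|\big).
\label{eq:tv}
\end{equation}
This follows from Pinsker's inequality if $\|\bSigma-\I\|\le1/2$, and it is trivial otherwise.

\section{Bias-Only Dynamics in Deep Networks}
\label{sec:dynamics}

\subsection{Jitter Turns Hamming Geometry into Euclidean Geometry}

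We first explain why ReLU blocks are jittered. Let $\chi$ and $\chi'$ be the code differences of one neuron at its initial bias, under the jitters of two different steps, and let $k(\x,\x')=\E[\chi(\x)\chi'(\x')]$. By \eqref{eq:derivatives}, the expected tangent kernel between the two steps is $k(\x,\x')\I/(\kappa\eps^2)$. In this subsection only, we hold $S$ fixed.

\begin{proposition}[Two code kernels]
\label{prop:geometry}
For ReLU and fixed $\x,\x'$, as $\eps\to0$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item without jitter, $k(\x,\x')=\frac{\eps}{2\pi S}\big(\|\x\|+\|\x'\|-\|\x-\x'\|\big)+o(\eps)$;
\item with jitter, $k(\x,\x')=\lambda\eps^2\,\x^\top\x'+o(\eps^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $D(\x,\x')$ be the probability that the neuron's bit at $\x$ in the first step differs from its bit at $\x'$ in the second. This is the expected normalized Hamming distance between the two codes. Expanding squares gives
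\[
2k(\x,\x')=D(\x,\zero)+D(\zero,\x')-D(\x,\x')-D(\zero,\zero).
\]
As in~\cite{cm}, $\pi D$ is the angle between lifted inputs. Without jitter these are $(\eps\x,S)$ and $(\eps\x',S)$, whose angle is $\eps\|\x-\x'\|/S+O(\eps^2)$. This gives (i). With jitter they are $(\eps\x,S,1,0)$ and $(\eps\x',S,0,1)$. Expanding the arccosine at $S^2/(1+S^2)$ shows that their angle is $-\eps^2\x^\top\x'/\sqrt{1+2S^2}+O(\eps^4)$ plus terms that depend on at most one input. Those terms cancel in $k$, which gives (ii).
\end{proof}

Without jitter, the Hamming distance has a conical tip at $\x=\x'$, and an update is nonlinear in the input however small the gain is. The jitter is small compared with the biases but large compared with the signal $\eps\bv_j^\top\x$, and it rounds this tip. After multiplication by the rate $\kappa/\lambda$, the tangent kernel becomes $\x^\top\x'\,\I$, which is that of the map $\x\mapsto\W\x$.

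\subsection{One Block: A Trainable Matrix}

Inside a network, the inputs and error signals of a block depend on its own weights and on all earlier updates. We therefore let them be chosen adaptively. Fix $K\ge\max(2,p,q)$ and consider at most $K$ rounds. In round $t$, at most $K$ inputs $\x$ are chosen. Then $\bxi_t$ is drawn, independently of everything so far, and an error vector $\br\in\R^q$ is chosen for each input. All inputs and error vectors have norm at most $K$, and each may depend on everything that precedes it. The update is
\[
\b_{t+1}=\b_t-\frac\kappa\lambda\sum_{(\x,\br)}\nabla_\b\big[\br^\top G(\x;\b_t+\bxi_t)\big].
\]
With $\Delta_{t,j}=b_{t,j}-b_{0,j}$, we define the \emph{effective weights}
\begin{equation}
\W_t=\frac1{\sqrt{\kappa m}}\sum_j\big[\psi(b_{0,j})+\psi'(b_{0,j})\Delta_{t,j}\big]\ba_j\bv_j^\top.
\label{eq:effective}
\end{equation}
Let $\chi_{t,j}$ be $\chi_j$ evaluated at $\b_t+\bxi_t$. By \eqref{eq:derivatives}, we have exactly
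\begin{equation}
\W_{t+1}=\W_t-\sum_{(\x,\br)}\cT_t(\x)\br,
\qquad
\cT_t(\x)\br=\frac1{\lambda\eps m}\sum_j\psi'(b_{0,j})\chi_{t,j}(\x)\,(\ba_j^\top\br)\,\ba_j\bv_j^\top.
\label{eq:update}
\end{equation}
A true linear layer would have $\br\x^\top$ in place of $\cT_t(\x)\br$.

\begin{proposition}[A block acts as a matrix]
\label{prop:block}
Let $m\ge\eps^{-6}$ and $\alpha=K^C\eps^{1/6}$, for a suitable $C$. The law of $\W_0$ is within $\alpha$ in total variation of that of a standard Gaussian matrix. With probability at least $1-1/K$, in every round $t$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\|G(\x;\b_t+\bxi_t)-\W_t\x\|\le\alpha$ for all $\x$ with $\|\x\|\le K$;
\item $\|\J(\x;\b_t+\bxi_t)-\W_t\|\le\alpha$ for every chosen input $\x$;
\item $\|\cT_t(\x)\br-\br\x^\top\|\le\alpha\|\br\|$ for every chosen input $\x$ and all $\br\in\R^q$.
\end{enumerate}
\end{proposition}

\begin{proof}
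Write $A\lesssim B$ for $A\le K^CB$, and $\av$ for the average over $j$. Let $\omega_j=1+\|\ba_j\|+\|\bv_j\|$ and $\bu_j=\operatorname{vec}(\ba_j\bv_j^\top)$. For $\|\x\|\le K$ we have $|h_j|\lesssim\eps\omega_j$. We add $\zero$ to the inputs of each round, which changes no update. Let $\E_t$ denote expectation over $\bxi_t$ given everything that precedes it.

We will bound the expectations, or conditional expectations, of at most $10K^2$ nonnegative variables. Call a variable \emph{good} if it is at most $10K^3$ times its bound. The bounds in round $t$ assume only that the variables from initialization and from earlier rounds are good. By Markov's inequality and a union bound, all variables are good with probability at least $1-1/K$. A good variable obeys its bound in the sense of $\lesssim$.

\emph{Initialization.} Given the $\bv_j$ and $b_{0,j}$, the rows of $\W_0$ are independent $\cN(\zero,\bSigma)$, where $\bSigma=\kappa^{-1}\av(\psi(b_0)^2\bv\bv^\top)$. Since $\E\|\bSigma-\I\|\lesssim m^{-1/2}$, the total variation bound follows from \eqref{eq:tv}. Let $\bP=\lambda^{-1}\av(\psi'(b_0)^2\bu\bu^\top)$. The following bounds hold in expectation:
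\begin{gather}
\av(\omega^6)\lesssim1,\qquad \av(\omega^4V(b_0))\lesssim\eps^{1/3},\qquad \|\bP-\I\|\lesssim\eps,\label{eq:static}\\
\sup_{\|\x\|\le K}\Big\|\frac1{\sqrt m}\sum_j\big[\psi(b_{0,j}+h_j)-\psi(b_{0,j})\big]\ba_j\bv_j^\top\Big\|\lesssim\eps.\label{eq:static-sup}
\end{gather}
The first two follow from Gaussian moments and \eqref{eq:scales}. For the third, $\E\bP=\I$ and $\E\|\bP-\I\|^2\lesssim1/(\lambda^2m)$. In the fourth, the summands are centered because $\ba_j$ is, and we apply \eqref{eq:contraction} to each entry with $\Lambda_j=C\eps\omega_j^2$.

\emph{Bias movement.} A pair $(\x,\br)$ changes $b_j$ by $-\sqrt\kappa\,(\ba_j^\top\br)\chi_{t,j}(\x)/(\lambda\eps\sqrt m)$. We always have $|\chi_{t,j}|\le C$. Whatever the current biases are, \eqref{eq:flip} also gives
\[
\E_t\av(\omega^4|\chi_t(\x)|)\lesssim\eps\av(\omega^5)\lesssim\eps.
\]
Summing over the at most $K^2$ earlier pairs and using \eqref{eq:scales}, we obtain
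\begin{equation}
|\Delta_{t,j}|\lesssim\frac{\eps^{-4/3}\omega_j}{\sqrt m}\le\eps\omega_j,
\qquad
\av(\omega^3|\Delta_t|)\lesssim\frac{\eps^{-1/3}}{\sqrt m}.
\label{eq:movement}
\end{equation}
This step uses none of the estimates below, so the powers of $K$ do not grow with $t$.

\emph{Backward pass.} Write $\J(\x)=\J(\x;\b_t+\bxi_t)$ and $\bar\J(\x)=\E_t\J(\x)$. The coefficient of neuron $j$ in $\bar\J(\x)$ is $\psi(b_{0,j}+\Delta_{t,j}+h_j)$. Since $\psi''$ is bounded,
\[
\psi(b+\Delta+h)-\psi(b)-\psi'(b)\Delta=\psi(b+h)-\psi(b)+O(|h||\Delta|+\Delta^2).
\]
Hence \eqref{eq:effective}, \eqref{eq:static-sup} and \eqref{eq:movement} give
\begin{equation}
\sup_{\|\x\|\le K}\|\bar\J(\x)-\W_t\|
\lesssim\eps+\sqrt m\,\av\big(\eps\omega^3|\Delta_t|+\omega^2\Delta_t^2\big)
\lesssim\eps+\eps^{2/3}+\frac{\eps^{-8/3}}{\sqrt m}\lesssim\eps^{1/3}.
\label{eq:mean}
\end{equation}
A chosen input is fixed before $\bxi_t$ is drawn, and the jitters are independent across neurons. As $V$ is Lipschitz,
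\begin{equation}
\E_t\|\J(\x)-\bar\J(\x)\|^2\le\kappa^{-1}\av\big(\omega^4V(b_0+\Delta_t+h)\big)\lesssim\eps^{1/3}.
\label{eq:variance}
\end{equation}
Together, \eqref{eq:mean} and \eqref{eq:variance} prove (ii).

\emph{Forward pass.} Write $G(\x)=G(\x;\b_t+\bxi_t)$ and $Q(\x)=G(\x)-\J(\zero)\x$. Since $G(\x)=\int_0^1\J(u\x)\x\,du$,
\[
G(\x)-\W_t\x=\big(Q(\x)-\E_tQ(\x)\big)+\big(\J(\zero)-\bar\J(\zero)\big)\x+\int_0^1\big(\bar\J(u\x)-\W_t\big)\x\,du.
\]
The last two terms are controlled uniformly in $\x$ by \eqref{eq:variance} and \eqref{eq:mean}. For the first, put $y_j=b_{t,j}+\xi_{t,j}$. Coordinate $i$ of $\sqrt{\kappa m}\,Q(\x)$ is $\sum_j\varphi_j(\bv_j^\top\x)$, where
\[
\varphi_j(z)=\frac{a_{j,i}}\eps\big[\sigma(y_j+\eps z)-\sigma(y_j)-\eps z\,\sigma'(y_j)\big].
\]
On the relevant interval, $\varphi_j$ is Lipschitz with constant $\Lambda_j=\omega_j\sup_{|h|\le\eps K\omega_j}|\sigma'(y_j+h)-\sigma'(y_j)|$. By \eqref{eq:flip} and the boundedness of $\sigma'$, we have $\E_t\Lambda_j^2\lesssim\eps\omega_j^3$. Thus \eqref{eq:contraction} gives $\E_t\sup_{\|\x\|\le K}\|Q(\x)-\E_tQ(\x)\|\lesssim\sqrt\eps$, which proves (i).

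\emph{Update.} The error vector may depend on $\bxi_t$, so we estimate the whole tensor $\cT_t(\x)$. Its summands are conditionally independent, and therefore
\[
\E_t\|\cT_t(\x)-\E_t\cT_t(\x)\|^2\le\frac{C\av(\omega^6)}{\lambda^2\eps^2m}\lesssim\eps^2.
\]
Next, $\E_t\chi_{t,j}(\x)=\psi(b_{t,j}+h_j)-\psi(b_{t,j})$ differs from $\psi'(b_{0,j})h_j$ by at most $C(h_j^2+|h_j||\Delta_{t,j}|)\lesssim\eps^2\omega_j^2$. Substituting $\psi'(b_{0,j})h_j$ therefore changes $\E_t\cT_t(\x)$ by $\lesssim\eps/\lambda\lesssim\eps^{2/3}$. The resulting tensor sends $\br$ to
\[
\lambda^{-1}\av\big(\psi'(b_0)^2(\ba^\top\br)(\bv^\top\x)\,\ba\bv^\top\big),
\]
whose vectorization is $\bP\operatorname{vec}(\br\x^\top)$. Now (iii) follows from \eqref{eq:static}.
\end{proof}

By \eqref{eq:movement}, a typical bias moves by $O(m^{-1/2})$, so the block itself trains lazily, as in~\cite{cm}. Its effective weights nevertheless move as far as trained weights do, and so do the features that it passes to the next layer.

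\subsection{Any Depth: The Full Training Trajectory}

Let $\btheta_t$ now denote the \emph{effective parameters} of the host, namely its biases $\bbeta^\ell_t$ and the effective weights \eqref{eq:effective} of its blocks. These are an affine function of the trained biases.

Fix a horizon $T$ and $\rho,\delta\in(0,1)$. Let $M\ge2$ be an upper bound on
\[
d_0,\ldots,d_L,\quad n,\quad T,\quad s,\quad\tau,\quad 1/\rho,\quad 1/\delta,\quad\|\X_t\|,\quad\|\nabla c_t(\zero)\|,
\]
on the learning rates in \eqref{eq:sgd}, and on the Lipschitz constants of $\nu_\ell$, $\nu_\ell'$ and $\nabla c_t$. We also require $M\ge1/s$ for ReLU, and $M\ge1/\tau$ if $\tau>0$. Let $T_*$ be the smaller of $T$ and the first time at which $\|\btheta_t\|>M$.

\begin{theorem}[Bias-only training reproduces full training]
\label{thm:main}
There is a constant $C_*$, depending only on $\sigma$, with the following property. Let $\eps\le M^{-C_*L}$ and $m\ge\eps^{-6}$. On a suitable extension of the probability space, with probability at least $1-\delta$:
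\begin{enumerate}[label=(\roman*),leftmargin=*]
\item for all $t<T_*$ and all batches with $\|\X\|\le M$,
\[
\|\hat f_t(\X)-f(\X;\btheta_t+s\bzeta_t)\|\le\rho,
\]
and the same bound holds for each hidden representation $\X^\ell$;
\item $\btheta_0$ equals an exact sample $\btheta_0^*$ of the reference initialization, and for all $t<T_*$,
\[
\btheta_{t+1}=\btheta_t-\eta_t\big(\nabla\cL_t(\btheta_t+s\bzeta_t)+\tau\g_t+\e_t\big),\qquad\|\e_t\|\le\rho;
\]
\item if $\tau>0$, then $\btheta_t=\btheta_t^*$ for all $t\le T_*$, where $(\btheta_t^*)$ is an exact run of \eqref{eq:sgd} from $\btheta_0^*$ with the same data and the same $\bzeta_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each step we draw $\bzeta_t$, then the jitters of the blocks in the order of the layers, and then $\g_t$. We exclude five events, each of probability at most $\delta/5$. The constants $C$ below do not depend on $C_*$.

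\emph{Setup.} By Markov's inequality, outside a first event all $\|\bzeta_t\|$ and $\|\g_t\|$ are at most $M^{CL}$. For $t<T_*$, all forward and backward signals of the reference network at $\btheta_t+s\bzeta_t$, on batches of norm at most $M$, are then bounded by some $B=M^{CL}$. Take $B$ to bound $\|\g_t\|$ as well, and set $K=5LM^2(B+1)$.

We apply Proposition~\ref{prop:block} to each block. Its inputs are the columns it receives from the preceding layer, together with the coordinate vectors if $\tau>0$. They are determined before its jitter is drawn. Its error vectors are the backpropagated signals and the relevant columns of $\tau\g_t$, multiplied by the learning rate of $\W^\ell$. Formally, we replace by zero any input or error vector of norm above $K$. The estimates below show, by induction on the step and the layer, that no replacement occurs before $T_*$.

Since $L/K\le\delta/5$, outside a second event the three bounds of the proposition hold for all blocks, with $\alpha\le M^{CL}\eps^{1/6}$. Every error below is at most $M^{CL}\alpha$, so it can be made smaller than any fixed power of $M^{-L}$ by the choice of $C_*$. In particular, a maximal coupling of each $\W_0^\ell$ with a Gaussian matrix gives $\btheta_0=\btheta_0^*$ outside a third event.

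\emph{Forward signals.} Hats denote signals in the host. Proposition~\ref{prop:block}(i) gives
\[
\|G^\ell(\hat\X^{\ell-1})-\W_t^\ell\X^{\ell-1}\|\le\sqrt n\,\alpha+M\|\hat\X^{\ell-1}-\X^{\ell-1}\|.
\]
The maps $\nu_\ell$ and $\sigma$ are Lipschitz. By induction on $\ell$, all forward errors are at most $M^{CL}\alpha\le\rho$, and the host's signals have norm at most $B+1$. This holds for all batches at once and proves (i).

\emph{Activation derivatives.} For smooth $\sigma$, it follows that $\|\sigma'(\hat\bH^\ell)-\sigma'(\bH^\ell)\|\le M^{CL}\alpha$. For ReLU, consider the reference network on the batch $\X_t$. Given $\btheta_t$ and the coordinates of $\bzeta_t$ in earlier layers, each entry of $\bH^\ell$ is Gaussian with standard deviation $s$. There are at most $LM^3$ entries over all steps. Outside a fourth event, all of them have magnitude at least $\delta s/(5LM^3)$. This exceeds the forward error, so $\sigma'(\hat\bH^\ell)=\sigma'(\bH^\ell)$.

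\emph{Backward signals.} With $\D^\ell=\partial\cL_t/\partial\bH^\ell$, backpropagation in the reference network reads
\[
\bR^\ell=\nu_\ell'(\W_t^\ell\X^{\ell-1})^*\,\D^\ell,
\qquad
\D^{\ell-1}=\sigma'(\bH^{\ell-1})\odot\big((\W_t^\ell)^\top\bR^\ell\big),
\]
where $*$ denotes the adjoint. The gradients for $\W^\ell$ and $\bbeta^\ell$ are $\bR^\ell(\X^{\ell-1})^\top$ and $\D^\ell\mathbf 1$. The host obeys the same recursion at its own forward signals, with the Jacobian of block $\ell$ at each column in place of $\W_t^\ell$. The preceding bounds give $\|\hat\D^L-\D^L\|\le M^{CL}\alpha$. Together with Proposition~\ref{prop:block}(ii), they also give
\[
\|\hat\D^{\ell-1}-\D^{\ell-1}\|\le M^C\|\hat\D^\ell-\D^\ell\|+M^{CL}\alpha.
\]
Hence all errors in $\D^\ell$ and $\bR^\ell$ are at most $M^{CL}\alpha\le1$, and all error vectors have norm at most $K$.

\emph{Parameter update.} By \eqref{eq:update}, the effective parameters satisfy exactly
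\[
\btheta_{t+1}=\btheta_t-\eta_t(\bgamma_t+\tau\A_t\g_t).
\]
The $\bbeta^\ell$ component of $\bgamma_t$ is $\hat\D^\ell\mathbf 1$. Its $\W^\ell$ component is $\sum_i\cT_t^\ell(\hat\x_i)\hat\br_i$, summed over the columns of $\hat\X^{\ell-1}$ and $\hat\bR^\ell$. The linear map $\A_t$ is the identity on the biases. On $\W^\ell$, it is given by the same sum over the columns of $\I$ and of the matrix to which it is applied. Proposition~\ref{prop:block}(iii) now gives
\begin{equation}
\|\bgamma_t-\nabla\cL_t(\btheta_t+s\bzeta_t)\|\le\rho',\qquad\|\A_t-\I\|\le\rho',
\label{eq:close}
\end{equation}
with $\rho'=M^{CL}\alpha\le1$. Thus $\|\e_t\|\le(1+MB)\rho'\le\rho$, which proves (ii).

\emph{Exact coupling.} Let $\tau>0$. Both $\bgamma_t$ and $\A_t$ are determined before $\g_t$ is drawn. Conditionally on everything drawn before $\g_t$, the vector
\[
\tilde\g_t=\tau^{-1}\big(\bgamma_t-\nabla\cL_t(\btheta_t+s\bzeta_t)\big)+\A_t\g_t
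\]
is therefore Gaussian. Couple it maximally, under this conditional law, with a standard Gaussian $\g_t^*$. Whenever \eqref{eq:close} holds, \eqref{eq:tv} bounds the conditional probability that $\tilde\g_t\ne\g_t^*$ by $2(M+3)\rho'$. Each $\g_t^*$ is standard Gaussian given the past, so $\btheta_0^*$, the $\bzeta_t$ and the $\g_t^*$ are independent and drive an exact run of \eqref{eq:sgd}. Outside a fifth event, of probability at most $2T(M+3)\rho'\le\delta/5$, we have $\tilde\g_t=\g_t^*$ for all $t<T_*$. Induction on $t$ gives (iii).
\end{proof}

At fixed depth, the required width $M^{O(L)}$ is polynomial in every parameter of the run, including the number of steps. This holds even when SGD amplifies perturbations exponentially, because each step's error is absorbed by that step's noise. If noisy SGD keeps $\|\btheta_t\|\le M$ and finds a good predictor with probability $p_0$, then bias-only training finds a predictor within $\rho$ of a good one with probability at least $p_0-\delta$. It uses the same samples and learns the same hidden features. Without noise, part (ii) transfers every guarantee for SGD that tolerates inverse-polynomial errors in the gradients. The distribution of the host depends only on the architecture and on $M$, so one frozen network serves any given task of that size with high probability.

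\subsection{How Many Biases per Weight?}

We have not optimized the exponent in Theorem~\ref{thm:main}. For smooth activations, the number of biases can be determined almost exactly in the limit $\eps\to0$. In this limit a block is the linear map
\[
\x\mapsto\W(\b)\x,\qquad\W(\b)=(\kappa m)^{-1/2}\sum_j\sigma'(b_j)\ba_j\bv_j^\top.
\]
For any loss $\cL$ of a network containing it, the flow $\dot\b=-(\kappa/\lambda)\nabla_\b\cL$ gives, in vectorized form,
\[
\dot\W=-\bP(\b)\nabla_\W\cL,\qquad
\bP(\b)=\frac1{\lambda m}\sum_j\sigma''(b_j)^2\bu_j\bu_j^\top,
\qquad\bu_j=\operatorname{vec}(\ba_j\bv_j^\top).
\]
Thus $\|\bP(\b)-\I\|_{\rm op}$ is the worst-case relative error with which the biases follow gradient flow on the $pq$ weights.

\begin{proposition}[Nearly one bias per weight]
\label{prop:width}
Let $\rho\in(0,1/2]$ and $\Gamma>0$, and suppose that
\[
m\ge C\Big(\frac{pq}{\rho^2}+\frac{\Gamma^2\sqrt{pq}}{\rho^3}\Big)\log^3m.
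\]
With probability at least $1-C/m$, simultaneously for all losses, $\|\bP(\b_t)-\I\|_{\rm op}\le\rho$ for as long as the path of $\W(\b_t)$ has length at most $\Gamma$. If $m<pq$, then $\|\bP(\b)-\I\|_{\rm op}\ge1$ for every $\b$.
\end{proposition}

\begin{proof}
If $m<pq$, then $\bP(\b)$ is singular. For the upper bound, Gaussian tail bounds show that with probability at least $1-C/m$,
\[
\|\bu_j\|^2\le R:=Cpq\log^2m,\qquad
|\bu_i^\top\bu_j|=|\ba_i^\top\ba_j|\,|\bv_i^\top\bv_j|\le C\sqrt{pq}\log^2m\quad(i\ne j).
\]
Truncating each summand of $\bP(\b_0)$ to the event $\|\bu_j\|^2\le R$ changes the mean $\I$ by $O(1/m)$. We then use the matrix Bernstein inequality~\cite{tropp}. For $u\le1$, an average of $m$ i.i.d.\ positive semidefinite $pq\times pq$ matrices, with norms at most $CR$ and mean of norm at most $1$, deviates from its mean by more than $u$ in operator norm with probability at most $2pq\,e^{-mu^2/(4CR)}$. With probability at least $1-C/m$, this gives $\|\bP(\b_0)-\I\|_{\rm op}\le\rho/3$, and likewise $\|\av(\bu\bu^\top)\|_{\rm op}\le2$.

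Now let $\|\b-\b_0\|\le2\sqrt{\kappa/\lambda}\,\Gamma$. The function $(\sigma'')^2/\lambda$ is bounded and Lipschitz, so it changes by more than $\rho/6$ only on a set $F$ of at most $C\Gamma^2/\rho^2$ neurons. The other neurons change $\bP$ by at most $\rho/3$. By Gershgorin's theorem for the Gram matrix of $(\bu_j)_{j\in F}$, those in $F$ change it by at most
\[
Cm^{-1}\big(pq+|F|\sqrt{pq}\big)\log^2m\le\rho/3.
\]
So the claimed bound holds throughout this ball. Inside it, $\bP\succeq\I/2$, and hence
\[
\|\dot\b\|^2=\frac\kappa\lambda\langle\nabla_\W\cL,\bP\nabla_\W\cL\rangle\le\frac{2\kappa}\lambda\|\dot\W\|^2.
\]
The biases therefore cannot reach the boundary of the ball while the path of $\W$ has length at most $\Gamma$.
\end{proof}

For a square matrix, $\Gamma^2=\sqrt{pq}$ allows every row to move a unit distance. At this scale and fixed $\rho$, the number of biases matches the number of weights up to logarithmic factors.

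\section{A Separation from One Hidden Layer}
\label{sec:separation}

We apply Theorem~\ref{thm:main} to a single ReLU neuron, a standard hard case for random features~\cite{ys}. Let $\x$ be uniform on the sphere of radius $\sqrt d$ in $\R^d$, and let $y_\w(\x)=\sigma(\w^\top\x)$ for an unknown unit vector $\w$. The lower bound is a dimension count in the spirit of~\cite{ys,gmmm}, and the upper bound transfers the known analysis of one trained neuron~\cite{tian,soltanolkotabi}.

\begin{proposition}[Depth is necessary]
\label{prop:separation}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $k\ge1$ there is $c_k>0$ such that, for all large $d$, all $m\le d^k$ and all $\bv_1,\ldots,\bv_m$, a uniformly random $\w$ satisfies
\[
\E_\w\inf_{\varphi_1,\ldots,\varphi_m}\Big\|y_\w-\sum_j\varphi_j(\bv_j^\top\x)\Big\|_{L^2}^2\ge c_k.
\]
The infimum is over all square-integrable ridge functions, so it includes every choice of biases and output weights.
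\item For all large $d$, every $\w$ and every $\gamma\in(0,1/2)$, a ReLU host consisting of one block of width $\operatorname{poly}(d/\gamma)$ and one output ReLU reaches $L^2$ error at most $\gamma$ with probability at least $0.9$. It uses $O(\log(1/\gamma))$ bias-only steps and $O(d\log^2(1/\gamma))$ samples.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix an even $r>k$, and project onto the spherical harmonics of degree $r$, a space of dimension $N\asymp d^r$. The projection of a ridge function is a multiple of the zonal harmonic in its direction. The projection of the predictor thus lies in a subspace of dimension at most $m$ that does not depend on $\w$. The projection of $y_\w$ is $\mu_dZ_\w$, where $Z_\w$ is the zonal harmonic of unit norm. By the addition theorem, $\E_\w\langle Z_\w,Y\rangle^2=1/N$ for every unit harmonic $Y$ of degree $r$. The expected error is therefore at least $\mu_d^2(1-m/N)$. As $d\to\infty$, $\mu_d$ tends to the $r$th normalized Hermite coefficient of the ReLU~\cite{gmmm}, which is nonzero for even $r$.

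(ii) Take $L=d_1=1$, $\nu_1(z)=z/\sqrt d$ and $s_b=\tau=0$. Use the loss $\frac1{2n}\sum_i(f(\x_i)-y_\w(\x_i))^2$ on fresh batches, with rate $2d$ for $\W$ and rate $0$ for $\beta$. Let $\w_t=\W_t^\top/\sqrt d$, let $r_t=\|\w_t-\w\|$, and let $\phi$ be the angle between $\w_t$ and $\w$. At zero bias, the population gradient with respect to $\w_t$ is~\cite{tian}
\[
\frac{\w_t}2-\frac1{2\pi}\Big((\pi-\phi)\w+\sin\phi\,\frac{\w_t}{\|\w_t\|}\Big).
\]
By homogeneity, this formula for Gaussian inputs also holds on the sphere. The step size for $\w_t$ is $2$, so an exact population step ends at distance
\[
\frac1\pi\Big\|\phi\w-\sin\phi\,\frac{\w_t}{\|\w_t\|}\Big\|\le\frac{\phi^2+\phi^3/6}\pi
\]
from $\w$. If $r_t\le2/3$, then $\phi\le\arcsin r_t\le1.1r_t$, and this distance is at most $r_t/3$. At initialization, $\|\w_0\|\to1$ and $\phi\to\pi/2$ in probability as $d\to\infty$, so the left side tends to $\sqrt{1/4+1/\pi^2}<0.6$.

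While $1/3\le\|\w_t\|\le2$, the actual step differs from this one in three ways. First, one sample's gradient has second moment at most $d(r_t+|s\zeta_t|)^2$. With $n=CdT$, Chebyshev's inequality bounds the sampling error of every step by $(r_t+|s\zeta_t|)/100$, with probability $0.99$. Second, $\w_t^\top\x$ has bounded density, so the bias $s\zeta_t$ changes the population gradient by at most $Cd|s\zeta_t|$. Third, Theorem~\ref{thm:main}(ii) contributes at most $2\sqrt d\,\rho$.

Choose $s=\rho=\gamma/(CdT)$, $\delta=0.01$ and $M=\operatorname{poly}(d/\gamma)$. With probability at least $0.9$, induction gives $r_1\le2/3$ and $r_{t+1}\le r_t/2+\gamma/8$ for $t\ge1$. In particular, $\|\btheta_t\|\le2\sqrt d\le M$ throughout. For $T=O(\log(1/\gamma))$ we reach $r_{T-1}\le\gamma/2$. By Theorem~\ref{thm:main}(i), the error of $\hat f_{T-1}$ is at most $r_{T-1}+|s\zeta_{T-1}|+\rho\le\gamma$.
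\end{proof}

The proof of (i) applies to any predictor in the span of $d^k$ functions chosen independently of $\w$. It therefore also covers kernel regression on $d^k$ samples, including the infinite-width limit of~\cite{cm}.

\section{Conclusion}
\label{sec:conclusion}

We have shown that SGD on the biases of a frozen Gaussian network, from a random start, reproduces SGD on all parameters of an ordinary network. The cost is twice as many layers and, at fixed depth, polynomially more neurons. The samples and the number of steps are unchanged. The result relies on alternating wide and narrow layers, on centering, and for ReLU on jitter, and our width bound grows exponentially with depth. It remains open whether a nearly linear number of biases suffices for ReLU, and what deep ReLU networks learn without jitter, when each block keeps the nonlinear kernel of its activation codes.

\end{document}
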